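\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\supp}{supp}

\title{Breaking the Balance: Polynomial Smoothed Complexity of Away-Step Frank-Wolfe for Strongly Regularized Clique and $s$-Plex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The away-step Frank-Wolfe method is used to extract cliques and $s$-plexes from regularized Motzkin-Straus programs. Its global theory has so far ended at stationary points, whose supports need not have the required structure. We prove that, on every graph, the method identifies the support of a strict local maximizer in polynomially many iterations with high probability, provided that the vertex regularization weight $\alpha\in(1,2)$ is large enough for the step sizes and that the starting point and the step sizes are randomly perturbed. The bound is logarithmic in the size of the perturbation. For cliques, with $\alpha>4/3$ and a line search that is exact up to a random relative excess of size $\varepsilon$, it is $O(nw^3(n+\log\frac1{\varepsilon\delta}))$ with probability $1-\delta$, where $n$ is the number of vertices and $w$ the clique number. For $s$-plexes and $\alpha>7/4$, the missing-edge regularizer may be arbitrarily weak, at a cost polynomial in the inverse of its convexity modulus. For the customary weight $\alpha=1$ we prove almost sure convergence to a local maximizer under randomly over-relaxed line search and the usual missing-edge regularizer, without a rate.
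\end{abstract}

\section{Introduction}
Motzkin and Straus \cite{MS} expressed the clique number of a graph through a quadratic program on the standard simplex. Bomze \cite{evolution} showed that, after a term $\frac\alpha2\|x\|_2^2$ is added, the local maximizers correspond exactly to the maximal cliques; see \cite{HR} for general regularizers. The same approach applies to clique relaxations. Stozhkov et al.\ \cite{cubic} gave cubic programs for $s$-defective cliques and for the $s$-plexes of Seidman and Foster \cite{SF}. These were regularized in \cite{defective} and by Bellesso, Bomze and Rinaldi \cite{source}, respectively.

The aim of regularization is that a first-order method should return the combinatorial object with no repair step. The method used in \cite{defective,source} is away-step Frank-Wolfe (AFW) \cite{GM}, alternated with a linear optimization over the missing edges. For $\alpha=1$ it converges to a stationary point and identifies its support in finite time \cite{source}. However, regularization removes spurious local maximizers and leaves the saddle points. Convergence to a saddle point is not ruled out in \cite{source}, where an extra escape move is proposed, and the explicit identification bound given there applies only close to a solution. The experiments there also use a missing-edge regularizer far weaker than the theory requires, and the question whether guarantees survive in that regime is left open.

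General results on saddle points do not close this gap. The stable manifold approach \cite{Lee} needs a smooth, locally invertible iteration, whereas an AFW step is discontinuous and can send an open set into a face of the simplex. Even for gradient descent, a random start does not prevent exponentially slow escape \cite{Du}. Polynomial bounds are known when the iterate is perturbed in a random direction \cite{Jin}, but they give approximate second-order stationarity without constraints. Constraints bring further obstacles \cite{NLR,KPP}.

This paper shows that AFW exploits the gap between the diagonal and the nonzero off-diagonal entries of these programs. Write $\theta$ for the ratio of the step size to that of exact line search. The contributions are the following.
\begin{itemize}
\item If $\alpha(2+\theta)>4$, then near a saddle point of the clique program a single interior step on a vertex with a non-neighbor in the support starts a chain of steps with geometrically growing gap. The chain survives any drop steps in between, so no strict complementarity or conditioning assumption is needed.
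\item In the same range, which contains exact line search for $\alpha>4/3$, AFW converges to a strict local maximizer unless some iterate satisfies a nontrivial linear equation on its support \emph{exactly} (Theorem~\ref{thm:det}).
\item If, in addition, the starting point and the step sizes carry random noise of size $\varepsilon$, the final support is reached with high probability within a number of iterations polynomial in $n$ and $\log(1/\varepsilon)$ (Theorem~\ref{thm:poly}). The search directions are never perturbed.
\item These results carry over to the $s$-plex method of \cite{source}, started from a binary missing-edge vector. For $\alpha>7/4$ and $\theta\ge1$ they hold for every positive weight of the missing-edge regularizer (Theorem~\ref{thm:main}). For $\alpha=1$ and random $\theta>1$ we obtain almost sure convergence to a strict local maximizer (Theorem~\ref{thm:one}).
\end{itemize}
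To our knowledge, this is the first global polynomial bound for AFW to identify a local maximizer of these programs. It concerns the behavior of the method and gives no guarantee on the size of the set found. The counting of drop steps and the linear rate on convex faces are standard \cite{LJ,active}, and the perturbation model follows smoothed analysis \cite{ST}.

Section~\ref{sec:2} fixes notation and recalls the method. Section~\ref{sec:3} proves the growth of the gap, and section~\ref{sec:4} derives the complexity bound on the simplex. Section~\ref{sec:5} treats $s$-plexes, and section~\ref{sec:6} lists what remains open.

\section{Notation and preliminaries}\label{sec:2}
Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$, $n\ge2$, with set of missing edges $\bar E$. A set $S\subseteq V$ is an \emph{$s$-plex} if each of its vertices misses at most $s-1$ others of $S$. We write $\Delta_n$ for the standard simplex, $e$ for the all-ones vector, $e_i$ for the unit vectors, and $x(S)=\sum_{i\in S}e_i/|S|$. Let
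\[
P'_s(G)=\Big\{y\in[0,1]^{\bar E}\ \Big|\ \sum_{j:\{i,j\}\in\bar E}y_{ij}\le s-1\ \text{ for all } i\in V\Big\},
\]
and let $P_s(G)$ be the set of its binary points.

\begin{lemma}[\cite{Johnson}]\label{lem:half}
All coordinates of a vertex of $P'_s(G)$ lie in $\{0,\frac12,1\}$.
\end{lemma}

Fix $\alpha\in(0,2)$, $\beta>0$ and $\gamma>1$, and put $\psi(t)=\beta t(t-1)(t+\gamma)$. The program of \cite{source}, where $\beta>2$ is assumed, is to maximize
\[
h_G(x,y)=2\sum_{\{i,j\}\in E}x_ix_j+2\sum_{\{i,j\}\in\bar E}y_{ij}x_ix_j+\frac\alpha2\|x\|_2^2+\sum_{\{i,j\}\in\bar E}\psi(y_{ij})
\]
over $\Delta_n\times P'_s(G)$. The case $s=1$ is the regularized clique program. Put $\kappa=1-\alpha/2$, and let $K(y)$ be the symmetric matrix with diagonal $\kappa$, entries $0$ on $E$, and entries $1-y_{ij}$ on $\bar E$. Since $(e^\top x)^2=1$,
\begin{equation}\label{eq:h}
h_G(x,y)=1-x^\top K(y)x+\sum_{\{i,j\}\in\bar E}\psi(y_{ij}).
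\end{equation}

\begin{definition}
Let $\nu\in\{\frac12,1\}$ and $0<\kappa\le\nu/2$. A symmetric matrix $K$ is \emph{admissible} if its diagonal entries equal $\kappa$ and its other entries lie in $\{0,\nu,1\}$. Distinct vertices $i,j$ are \emph{rivals} if $K_{ij}>0$. A set containing no two rivals is \emph{free}.
\end{definition}

The free sets of $K(y)$ are $s$-plexes of $G$. Until section~\ref{sec:5} we work with admissible matrices whose free sets have size at most $w\le n$, and we minimize $q(x)=x^\top Kx$ over $\Delta_n$. The Motzkin-Straus theorem \cite{MS} states that $x^\top(I+A)x\ge1/w$ on $\Delta_n$ if $A$ is the adjacency matrix of a graph with independence number at most $w$. Hence
\begin{equation}\label{eq:range}
\kappa/w\le q(x)\le1.
\end{equation}
Define the \emph{multipliers} and the \emph{gap} by
\[
\lambda_j(x)=q(x)-(Kx)_j,\qquad
g(x)=\max\Big\{\max_{j\in V}\lambda_j(x),\ \max_{j\in\supp(x)}\big(-\lambda_j(x)\big)\Big\}.
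\]
Then $\sum_jx_j\lambda_j(x)=0$ and $0\le g(x)\le1$, and $x$ is stationary if and only if $g(x)=0$. We omit the argument $x$ when it is clear.

If $g>0$, an \emph{AFW step} selects a vertex $i$ attaining the gap, with ties broken arbitrarily, and moves to
\[
x^+=x+\tau(e_i-x),
\]
where $\tau$ has the sign of $\lambda_i$. It is an \emph{FW step} if $\lambda_i=g$ and an \emph{away step} if $\lambda_i=-g$. The largest feasible value $\tau_{\max}$ of $|\tau|$ is $1$ in the first case and $x_i/(1-x_i)$ in the second. The curvature along the step is
\[
c=(e_i-x)^\top K(e_i-x)=\kappa-q+2\lambda_i\le2.
\]
Given a \emph{relaxation} $\theta$ in a fixed interval $[\theta_-,\theta_+]\subset(0,2)$, we take
\begin{equation}\label{eq:step}
|\tau|=\min\{\tau_{\max},\theta g/c\}\ \text{ if } c>0,\qquad |\tau|=\tau_{\max}\ \text{ if } c\le0 .
\end{equation}
Exact line search is $\theta=1$. If $g=0$ we put $x^+=x$. A step with $|\tau|<\tau_{\max}$ is \emph{interior}. Otherwise it is a \emph{full} FW step or, in the away case, a \emph{drop}. Every step multiplies all coordinates other than the selected one by the same factor. Algorithm~\ref{alg} is the method FW$s$P of \cite{source} with this step size, written without a stopping test.

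\begin{algorithm}
\caption{FW$s$P with relaxed line search}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x^{(0)}\in\Delta_n$ and $y^{(0)}\in P_s(G)$.
\FOR{$k=0,1,2,\dots$}
\STATE Obtain $x^{(k+1)}$ from $x^{(k)}$ by an AFW step for $K(y^{(k)})$ with relaxation $\theta_k$.
\STATE Let $y^{(k+1)}$ be a vertex of $P'_s(G)$ maximizing $y\mapsto\nabla_yh_G(x^{(k+1)},y^{(k)})^\top y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main hypothesis on the parameters is
\begin{equation}\tag{H}\label{H}
2\kappa<\nu\qquad\text{and}\qquad
\mu:=\min_{0\le p\le\kappa}\Big\{\nu-2p-\frac{2(\kappa-p)}{\theta_-}-(1-2p)\frac\kappa\nu\Big\}>0 .
\end{equation}
The expression is affine in $p$. Its values at $p=0$ and $p=\kappa$ show that \eqref{H} implies $\theta_-\nu>2\kappa$ and $\nu-2\kappa\ge\mu$. For $\nu=1$ these values are $1-\kappa-2\kappa/\theta_-$ and $(1-2\kappa)(1-\kappa)$, so \eqref{H} is equivalent to $\alpha(2+\theta_-)>4$. For $\nu=\frac12$ and $\theta_-\ge1$ the expression is at least $\frac12-4\kappa$, so \eqref{H} holds if $\alpha>7/4$.

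The positive constants $C,c_0,c_1,\eta$, and those implied by $O(\cdot)$, depend only on $\kappa,\nu,\theta_-,\theta_+$. The value of $C$ may change from line to line.

\section{Amplification of the gap}\label{sec:3}
In this section $K$ is a fixed admissible matrix. A step at $x$ is \emph{contested} if the selected vertex has a rival in $\supp(x)$. An interior contested step shifts the multipliers of the rivals so far that the next step must select one of them.

\begin{lemma}\label{lem:one}
Let $0<g(x)\le q(x)/2$, and let the step at $x$ be interior and contested, with $\theta\nu>2\kappa$. Then $g(x^+)\ge g(x)$, and the step at $x^+$ is contested and of the opposite type (away after FW, FW after away).
\end{lemma}
\begin{proof}
Let $i$ be the selected vertex and write $\lambda_j^+=\lambda_j(x^+)$. From $Kx^+=(1-\tau)Kx+\tau Ke_i$, $q(x^+)=q-2\tau\lambda_i+\tau^2c$ and $\tau c=\theta\lambda_i$ we obtain
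\begin{equation}\label{eq:update}
\lambda_i^+=(1-\tau)(1-\theta)\lambda_i,\qquad
\lambda_j^+=\lambda_i^++(1-\tau)(\lambda_j-\lambda_i)+\tau(\kappa-K_{ij}).
\end{equation}
Put $g'=(1-\tau)g>0$. Both $c$ and $c(1-\tau)=\kappa-q+(2-\theta)\lambda_i$ are at most $\kappa$, so
\begin{equation}\label{eq:long}
\kappa|\tau|\ge\theta\max\{g,g'\}.
\end{equation}
Let $u_j=\operatorname{sign}(\lambda_i)\,\lambda_j^+$, so that $u_i=(1-\theta)g'$, and let $N=(\nu-\kappa)|\tau|-u_i$. For $j\in\supp(x)\setminus\{i\}$, equation \eqref{eq:update} and $|\lambda_j|\le g$ give
\begin{align*}
u_j&\le-N &&\text{if $j$ is a rival of $i$},\\
u_i-2g'+\kappa|\tau|\le u_j&\le u_i+\kappa|\tau| &&\text{otherwise}.
\end{align*}
For $j\notin\supp(x)\cup\{i\}$ we only know $\lambda_j\le g$. Those of the above inequalities that bound $\lambda_j^+$ from above remain valid, and no others are needed, because only an FW step can select $j$. By \eqref{eq:long} and $\nu\ge2\kappa$,
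\begin{align*}
N-(u_i+\kappa|\tau|)&=(\nu-2\kappa)|\tau|-2(1-\theta)g'\ge(\theta\nu/\kappa-2)g'>0,\\
N+(u_i-2g'+\kappa|\tau|)&=\nu|\tau|-2g'\ge(\theta\nu/\kappa-2)g'>0 .
\end{align*}
The first line and $N+u_i>0$ also give $|u_i|<N$. Since $i$ has a rival in the support, $g(x^+)\ge N$, and only a rival of $i$ can attain this gap. If $\lambda_i>0$, all rivals have negative multipliers at $x^+$. If $\lambda_i<0$, all rivals in the support have positive multipliers at $x^+$. So the next step has the opposite type, and it is contested because $i\in\supp(x^+)$.

Finally, if $\theta\ge1$ then $N\ge\kappa|\tau|\ge g$. If $\theta<1$ then \eqref{eq:long} gives $N\ge(\theta\nu/\kappa-1)\max\{g,g'\}\ge g$.
\end{proof}

Lemma~\ref{lem:one} can be iterated only until a drop occurs. Near a degenerate or almost degenerate saddle point, vertices of very small mass might enter and be dropped repeatedly, so we need to control runs of drops. A \emph{round} is a maximal, possibly empty, run of consecutive drops together with the step that follows it, called its \emph{final step}. The \emph{points} of a round are the points at which its steps are taken. We measure progress by the \emph{truncated gap}, which ignores vertices of small total mass:
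\[
\hat g(x)=\min\Big\{r\ge0\ \Big|\ \max_j\lambda_j(x)\le r,\ \sum_{j:\ \lambda_j(x)<-r}x_j\le r\Big\}\le g(x).
\]

\begin{lemma}\label{lem:progress}
\begin{itemize}
\item[(a)] No step increases $q$. A step at $x$ that is not a drop decreases $q$ by at least $c_0g(x)^2$.
\item[(b)] If $x$ is a point of a round, then $q$ decreases by at least $c_1\hat g(x)^2$ between $x$ and the end of the round.
\item[(c)] If $\theta>\kappa$ and the step at $x$ is not a drop, then $\hat g(x)=g(x)$.
\item[(d)] A sequence of steps contains at most one full step.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $|\tau|c\le\theta g$ and $\|x^+-x\|_1\le2|\tau|$,
\begin{equation}\label{eq:decrease}
q(x)-q(x^+)=2|\tau|g-\tau^2c\ge(2-\theta_+)|\tau|g\ge(1-\theta_+/2)\,g\,\|x^+-x\|_1 .
\end{equation}
If the step is not a drop, then $|\tau|\ge\theta_-g/2$.

(b) We have $|\lambda_j(x)-\lambda_j(z)|\le3\|x-z\|_1$, and therefore $|\hat g(x)-\hat g(z)|\le3\|x-z\|_1$. So every step that starts within $\ell_1$ path length $\hat g(x)/6$ of $x$ has gap at least $\hat g(x)/2$. If the final step is among these steps, use (a). Otherwise their total length exceeds $\hat g(x)/6$, and we sum \eqref{eq:decrease} over them.

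(c) This is clear for an FW step. For an interior away step we have $c+\theta g<\kappa$, so
\[
x_i>\frac{|\tau|}{1+|\tau|}=\frac{\theta g}{c+\theta g}>g .
\]
Thus the vertex $i$ alone violates the mass condition for every $r<g$.

(d) After a full step $q=\kappa$. At any later FW step $q\le\kappa$, so $c\ge2g>\theta g$ and the step is interior.
\end{proof}

Let $\eta\in(0,\frac19]$ be a constant, to be fixed in Lemma~\ref{lem:key}. A point $x$ is \emph{quiet} if $g(x)\le\eta q(x)$. A round is \emph{calm} if $\hat g\le\eta q$ at all its points. Under \eqref{H}, Lemma~\ref{lem:progress}(c) shows that the final step of a calm round is taken at a quiet point. A vertex is \emph{isolated} at $x$ if it lies in $\supp(x)$ and has no rival there. We write $W(x)$ for the set of the other vertices of $\supp(x)$. Thus $\supp(x)$ is free if and only if $W(x)=\emptyset$.

\begin{lemma}\label{lem:mass}
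\begin{itemize}
\item[(a)] An FW step never selects a rival of an isolated vertex.
\item[(b)] If $x$ is quiet and $j\in V$ is not isolated at $x$, then the rivals of $j$ have total mass at least $q(x)/3$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $j$ is a rival of the isolated vertex $u$, then $(Kx)_j\ge\nu x_u>\kappa x_u=(Kx)_u$, so $\lambda_j<\lambda_u$.

(b) If $j\in W(x)$ and $l$ is a rival of $j$ in the support, then $\nu x_j\le(Kx)_l\le(1+\eta)q$. Hence $\kappa x_j\le(1+\eta)q/2$, which also holds if $x_j=0$. The mass of the rivals is at least $(Kx)_j-\kappa x_j\ge(1-3\eta)q/2\ge q/3$.
\end{proof}

The next lemma is the central estimate. After an FW step on $v$, drops can relieve the rivals of $v$ only by removing other rivals of $v$, and this raises the multiplier of $v$ itself.

\begin{lemma}\label{lem:key}
Under \eqref{H} there is $\eta\in(0,\frac19]$ with the following property. Suppose that an interior contested FW step is taken at a quiet point $x$ and that the next round is calm. Then the final step of that round is contested, and its gap is at least $(1+\eta)g(x)$.
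\end{lemma}
\begin{proof}
Let $v$ be the vertex selected at $x$. The symbols $q,g,\lambda_j,\tau,\theta$ refer to the step at $x$. Since $q$ does not increase, $\hat g\le\eta q$ at all points of the next round. The implied constants below do not depend on $\eta$, which is taken sufficiently small.

\emph{Step 1: $\tau=O(\eta q)$.} Suppose first that $\tau\ge1-3\eta$. A vertex $l\ne v$ that is not a rival of $v$ would have $\lambda_l(x^+)\ge\kappa(1-3\eta)^2-3\eta>\eta$. So all other vertices are rivals of $v$. At every point $z$ with $z_v\ge1-3\eta$ we then have $\lambda_v(z)-\lambda_j(z)\ge\nu-\kappa-6\eta>2\eta$ for all $j\ne v$. Hence $v$ is not dropped, its mass grows during the drops, and the only quiet point that they can reach is $e_v$. But $g(e_v)=0$, whereas the final step is taken at a quiet point with positive gap. This is a contradiction.

So $\tau<1-3\eta$. By Lemma~\ref{lem:mass}(b), the rivals of $v$ have mass greater than $\eta q$ at $x^+$. One of them, say $j$, therefore has $\lambda_j(x^+)\ge-\eta q$. Now \eqref{eq:update} gives $\tau(\nu-\kappa)\le\lambda_v(x^+)-\lambda_j(x^+)\le2\eta q$.

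Put $t=\tau/(1-\tau)=O(\eta q)$, $b=g/t$ and $p=\min\{q,\kappa\}$. From $\tau c=\theta g$ we get $\theta b=\kappa-q+(2-\theta)g$. Since $b>0$, it follows that
\begin{equation}\label{eq:b}
p\le q\le p+2\eta,\qquad \kappa-q\le2b,\qquad b\le\frac{\kappa-p}{\theta_-}+O(\eta)\le1 .
\end{equation}

\emph{Step 2: little mass is dropped.} Let $z$ be a point of the round such that all earlier steps of the round have dropped rivals of $v$. Then
\[
z=(x+d)/\sigma,\qquad d=te_v-r,\qquad \sigma=1+t-Y,
\]
where $r$ is the restriction of $x$ to the dropped vertices and $Y=e^\top r$. Expanding $q(z)$ and using $Kx=qe-\lambda$ gives
\begin{equation}\label{eq:composite}
\sigma\lambda_j(z)=\lambda_j-(Kd)_j+\Lambda,\qquad
\sigma\Lambda=q(t-Y)-2\lambda^\top d+d^\top Kd .
\end{equation}
We have $\nu Y\le(Kr)_v\le(Kx)_v\le q$, so $\sigma\nu-q\ge\nu-2q\ge\mu-4\eta$. Moreover $|\lambda^\top d|\le\eta(t+Y)$ and $d^\top Kd\ge-2tY$. Taking $j=v$ in \eqref{eq:composite}, we find
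\[
4\eta q\ge\sigma^2\lambda_v(z)\ge(\sigma\nu-q-2\eta-2t)Y-O(t)\ge\frac\mu2Y-O(\eta q).
\]
Thus $Y=O(\eta q)$. In particular $Y<q/3$, $\sigma=1+O(\eta)$, and $\Lambda=q(t-Y)+O(\eta(t+Y))$.

\emph{Step 3: the multipliers at $z$.} Put
\[
\xi=Y/t,\qquad \ell_j=\sigma\lambda_j(z)/t,\qquad M=b+q|1-\xi| .
\]
By \eqref{eq:composite} there is a number $\mathcal E=O(\eta(1+\xi))$ such that
\begin{align}
\ell_v&\ge b-\kappa+\nu\xi+q(1-\xi)-\mathcal E,\label{eq:v}\\
\ell_j&\le b-\nu+\xi+q(1-\xi)+\mathcal E &&\text{if $j$ is a rival of $v$},\label{eq:rival}\\
\ell_j&\ge-M-\mathcal E &&\text{if $j\in\supp(z)$ is not a rival of $v$},\label{eq:nonrival}\\
\ell_j&\le M+\mathcal E &&\text{if $j$ is isolated at $x$}.\label{eq:isolated}
\end{align}
Here \eqref{eq:v} uses $(Kd)_v\le\kappa t-\nu Y$, and \eqref{eq:rival} uses $(Kd)_j\ge\nu t-Y$. For $j\ne v$, inequality \eqref{eq:nonrival} uses $(Kd)_j\le0$; for $j=v$ it follows from \eqref{eq:v}, $\kappa-q\le2b$ and $q\le\nu$. Inequality \eqref{eq:isolated} uses $(Kd)_j=0$, which holds by Lemma~\ref{lem:mass}(a).

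Since $Y<q/3$, some rival $j$ of $v$ lies in $\supp(z)$, and $\sigma g(z)/t\ge\max\{\ell_v,-\ell_j\}$. If $\xi\le1$, then \eqref{eq:v}, \eqref{eq:rival}, \eqref{eq:b} and \eqref{H} give
\begin{align*}
\ell_v-M&\ge\nu(\xi-\kappa/\nu)-O(\eta),\\
-\ell_j-M&\ge\nu-2b-2q-(1-2q)\xi-\mathcal E\ge\mu-(1-2p)(\xi-\kappa/\nu)-O(\eta).
\end{align*}
We use the first bound if $\xi-\kappa/\nu\ge\mu/2$ and the second otherwise. In both cases the right-hand side is at least $\mu/4-O(\eta)$. If $\xi>1$, then
\[
\ell_v-M\ge\nu-\kappa+(\nu-2q)(\xi-1)-\mathcal E\ge\mu\xi-O(\eta\xi).
\]
For small $\eta$ we conclude in every case that
\begin{equation}\label{eq:margin}
\sigma g(z)/t\ge M+\frac\mu{16}(1+\xi)>M+\mathcal E .
\end{equation}

\emph{Step 4: the step at $z$.} If it is an away step, then by \eqref{eq:nonrival} and \eqref{eq:margin} it selects a rival of $v$, so it is contested. By induction, Steps 2 and 3 therefore apply to all points of the round. If it is an FW step, then by \eqref{eq:isolated} and \eqref{eq:margin} it selects a vertex that is not isolated at $x$. The rivals of that vertex had mass at least $q/3>Y$ at $x$, so this step is contested too. Finally, \eqref{eq:margin} and $b\le1$ give $g(z)\ge(1+\mu/16)g/\sigma\ge(1+\eta)g$.
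\end{proof}

\section{Iteration complexity on the simplex}\label{sec:4}
We first treat the steps that are not contested. They solve a strictly convex problem.

\begin{lemma}\label{lem:run}
Consider consecutive interior steps for a fixed admissible $K$, each selecting an isolated vertex. There is a number $q^*\ge0$, not exceeding $q$ at any of the iterates, such that each step multiplies $q-q^*$ by at most $1-c_0\kappa/(2w)$. If all the steps have gap at least $a\in(0,1]$, there are at most $Cw\log(2/a)$ of them.
\end{lemma}
\begin{proof}
The set $U$ of isolated vertices and the set $W=W(x)$ do not change. If $W\ne\emptyset$, the normalized restriction $\pi\in\Delta_n$ of $x$ to $W$ does not change either. So the iterates stay in the simplex $\Sigma$ spanned by $\pi$ and the $e_u$, $u\in U$; if $W=\emptyset$, omit all terms involving $\pi$. Let $q^*=\min_\Sigma q$. For $x\in\Sigma$ and $z=x+\sum_ud_ue_u+d_0\pi\in\Sigma$,
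\[
q(z)-q(x)=\sum_{u\in U}(\kappa d_u^2-2\lambda_ud_u)+q(\pi)d_0^2-2(\lambda^\top\pi)d_0 .
\]
At an iterate we have $|\lambda_u|\le g$ and $|\lambda^\top\pi|\le g$. With $|U|\le w$ and \eqref{eq:range}, this gives $q-q^*\le2wg^2/\kappa$. Lemma~\ref{lem:progress}(a) yields the contraction. It also yields $q-q^*\ge c_0a^2$ before each step, and initially $q-q^*\le1$.
\end{proof}

Call $x$ \emph{terminal} if $W(x)=\emptyset$ and $g(x)<\kappa/(2w^2)$.

\begin{lemma}\label{lem:terminal}
Let $x$ be terminal and $S=\supp(x)$. Then $S$ is a maximal free set. If all later steps use admissible matrices with the same pairs of rivals, then all later iterates have support $S$ and converge linearly to $x(S)$.
\end{lemma}
\begin{proof}
A vertex outside $S$ with no rival in $S$ would have multiplier $q\ge\kappa/w>g$, so $S$ is maximal. On the face spanned by $S$ we have $q(z)=\kappa/|S|+\kappa\|z-x(S)\|_2^2$. Since $\kappa|x_i-x_j|\le2g$ for $i,j\in S$, we have $\|x-x(S)\|_2\le2g\sqrt{|S|}/\kappa<1/|S|$. By Lemma~\ref{lem:mass}(a), a step at a point with support $S$ stays in the face. It does not increase $q$, so the new point is again at distance less than $1/|S|$ from $x(S)$, and it has support $S$. Either $x(S)$ is reached, or all steps are interior and Lemma~\ref{lem:run} gives the rate.
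\end{proof}

To accommodate the $y$-updates, we now let step $k$ use an admissible matrix $K_k$ that may depend on the past. We assume that the sequence $(K_k)$ changes at most $P-1$ times. All notions concerning $x^{(k)}$ refer to $K_k$. Under \eqref{H}, with $\eta$ as in Lemma~\ref{lem:key}, a round is \emph{regular} if it is calm, its final step is interior, and none of its steps uses a different matrix from the preceding step. Other rounds are \emph{exceptional}.

\begin{proposition}\label{prop:blocks}
Assume \eqref{H}, and consider an initial sequence of steps with positive gaps.
\begin{itemize}
\item[(a)] It contains at most $CPw$ exceptional rounds.
\item[(b)] A run of consecutive regular rounds splits into two parts, each possibly empty. In the first part all final steps select isolated vertices, so no vertex enters the support. In the second part all final steps are contested, and their gaps are nondecreasing and grow by a factor of at least $1+\eta$ every two rounds.
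\item[(c)] If all final steps of such a run have gap at least $a\in(0,1]$, the run has at most $Cnw\log(2/a)$ rounds.
\end{itemize}
\end{proposition}
\begin{proof}
(a) At most $P-1$ rounds contain a change of matrix, and by Lemma~\ref{lem:progress}(d) at most $P$ end with a full step. Any other exceptional round has a point with $\hat g>\eta q$. By Lemma~\ref{lem:progress}(b), $1/q$ increases by at least $c_1\eta^2$ during that round. While the matrix is constant, $1/q$ is nondecreasing and at most $w/\kappa$.

(b) Let the second part start with the first round whose final step is contested. The earlier final steps are uncontested and taken at quiet points, so they select isolated vertices by Lemma~\ref{lem:mass}(b). In the second part, apply Lemma~\ref{lem:key} after each final FW step and Lemma~\ref{lem:one} after each final away step. In the latter case the next round consists of a single FW step.

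(c) The first part contains fewer than $n$ drops, and Lemma~\ref{lem:run} applies between them. The second part has at most $C\log(2/a)$ rounds, because gaps are at most $1$.
\end{proof}

Call $x$ \emph{balanced} if $W(x)\ne\emptyset$ and $(Kx)_i$ has the same value for all $i\in W(x)$. For an admissible $K$, a set $W\subseteq V$ and rivals $i,j\in W$, define $f\in\mathbb R^n$ by
\[
f_l=K_{il}-K_{jl}\quad(l\in W),\qquad f_l=0\quad(l\notin W).
\]
Then $|f_i|=K_{ij}-\kappa\ge\frac14$. If $W=W(x)$, then
\begin{equation}\label{eq:form}
f^\top x=(Kx)_i-(Kx)_j,\qquad |f^\top x|\le2g(x).
\end{equation}
Hence the balanced points with a given support lie in a proper linear section of their face. Let $\mathcal F$ be the set of all such vectors $f$, over all choices of $K,W,i,j$. The entries other than $f_i,f_j$ lie in $\{0,\pm\frac12,\pm1\}$, so $|\mathcal F|\le n^25^n$.

\begin{theorem}\label{thm:det}
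Assume \eqref{H}, and let the admissible matrices $K_k$ change finitely often. For every starting point and all relaxations $\theta_k\in[\theta_-,\theta_+]$, some iterate is terminal or balanced.
\end{theorem}
\begin{proof}
Suppose not. A point with zero gap is terminal or balanced, so all gaps are positive. By Proposition~\ref{prop:blocks}(a), the sequence ends with an infinite run of regular rounds. Its second part is empty, because gaps are bounded. After the last drop, $W=W(x^{(k)})$ is therefore constant and none of its vertices is selected. By Lemma~\ref{lem:progress}(a) the gaps tend to zero. If $W=\emptyset$, the iterates become terminal. Otherwise the restriction of $x^{(k)}$ to $W$ equals $m_k\pi$ for a fixed $\pi\in\Delta_n$, and $m_k\ge\kappa/(3w)$ by Lemma~\ref{lem:mass}(b). For $i,j\in W$ we have $m_k|(K\pi)_i-(K\pi)_j|\le2g(x^{(k)})\to0$. So $(K\pi)_i=(K\pi)_j$, and these iterates are balanced.
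\end{proof}

Noise keeps the iterates away from balance. Fix $\varepsilon\in(0,1]$ and consider the following assumption.
\begin{itemize}
\item[(R)] The starting point is $x^{(0)}=u/e^\top u$, where $u_1,\dots,u_n\in[0,1]$ are independent with densities at most $1/\varepsilon$. Conditionally on the past, including $K_k$ and the vertex selected at step $k$, the relaxation $\theta_k\in[\theta_-,\theta_+]$ has density at most $1/\varepsilon$.
\end{itemize}
For example, $u$ may be uniform, as in the experiments of \cite{source}, and the $\theta_k$ may be independent and uniform on $[1,1+\varepsilon]$ with $\varepsilon\le\frac12$.

\begin{lemma}\label{lem:noise}
Assume (R), and let $f\in\mathcal F$ and $0<\varrho\le\frac18$. The event $|f^\top x^{(0)}|\le\varrho$ has probability at most $8n\varrho/\varepsilon$. For each $k$, the event that step $k$ is interior, selects a vertex $i$ with $|f_i|\ge\frac14$, and gives $|f^\top x^{(k+1)}|\le\varrho\,g(x^{(k)})$ has probability at most $64\varrho/\varepsilon$.
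\end{lemma}
\begin{proof}
The first event implies $|f^\top u|\le n\varrho$, and some coefficient of $f$ has modulus at least $\frac14$. For the second, condition on the past. We may assume $g,c>0$. With $\tau=\theta\lambda_i/c$, the function
\[
\phi(\theta)=f_i+(1-\tau)(f^\top x-f_i)
\]
is affine in $\theta$, and it equals $f^\top x^+$ whenever the step is interior. If $|\phi(\theta)|\le\frac18$ for some $\theta\in(0,2)$, then
\[
|f^\top x-f_i|\ge\frac1{8|1-\tau|}\ge\frac c{8(c+2g)}\ge\frac c{32}.
\]
So $|\phi'|\ge g/32$, and $|\phi|\le\varrho g$ holds only on an interval of length at most $64\varrho$.
\end{proof}

We apply this lemma to the last step that selected a vertex of $W(x^{(k)})$.

\begin{lemma}\label{lem:last}
Let $W=W(x^{(k)})\ne\emptyset$ have total mass $m$ at $x^{(k)}$. There are rivals $i,j\in W$, with associated vector $f\in\mathcal F$, and a number $\chi\ge m$ such that one of the following holds:
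\begin{itemize}
\item[(a)] $f^\top x^{(k)}=\chi f^\top x^{(0)}$;
\item[(b)] $f^\top x^{(k)}=\chi f^\top x^{(l+1)}$, where $l<k$ is an interior step that selected $i$.
\end{itemize}
\end{lemma}
\begin{proof}
If no vertex of $W$ was selected before step $k$, then $x^{(k)}$ is a multiple of $x^{(0)}$ on $W$, and (a) holds for any rivals in $W$. Otherwise let $l$ be the last step that selected a vertex $i\in W$, and let $j\in W$ be a rival of $i$ for $K_k$. Then $x^{(k)}$ is a multiple of $x^{(l+1)}$ on $W$. In particular $i,j\in\supp(x^{(l+1)})$, so step $l$ is neither a drop nor full. In both cases the factor is at least $m$, because $W$ has mass at most $1$ at the earlier point.
\end{proof}

\begin{theorem}\label{thm:poly}
Assume \eqref{H} and (R). Let the admissible matrices $K_k$ change at most $P-1$ times and have free sets of size at most $w$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ some iterate $x^{(k)}$ with
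\begin{equation}\label{eq:bound}
k\le C\,n\,w^3P^2\Big(n+\log\frac P{\varepsilon\delta}\Big)
\end{equation}
is terminal.
\end{theorem}
\begin{proof}
Fix an integer $T\ge1$ and put $\varrho=\varepsilon\delta/(72n^35^nT)$. With probability at least $1-\delta$, none of the events of Lemma~\ref{lem:noise} occurs for any $f\in\mathcal F$ and $k<T$. Assume this, and suppose that none of $x^{(0)},\dots,x^{(T)}$ is terminal. Put
\[
\zeta=\min\Big\{\frac{\kappa\varrho}{6w},\ \frac{\eta\kappa}w,\ \frac\kappa{2w^2}\Big\}.
\]
Let $k\le T$. If $x^{(k)}$ is not quiet, or if $W(x^{(k)})=\emptyset$, then $g(x^{(k)})\ge\zeta$. Otherwise $W(x^{(k)})$ has mass at least $\kappa/(3w)$ by Lemma~\ref{lem:mass}(b), and we apply Lemma~\ref{lem:last} and \eqref{eq:form}. In all cases,
\begin{equation}\label{eq:recursion}
g(x^{(k)})\ge\zeta,\quad\text{or}\quad g(x^{(k)})\ge\zeta\,g(x^{(l)})
\end{equation}
for an interior step $l<k$ that selected a vertex of $W(x^{(k)})$. In particular all these gaps are positive.

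Divide the complete rounds among the first $T$ steps into \emph{blocks}: each exceptional round is a block, and so is each maximal run of regular rounds. By Proposition~\ref{prop:blocks}(a), there are at most $B=\lceil CPw\rceil$ blocks. We claim that every final step in the $j$th block has gap at least $\zeta^j$.

We argue by induction on $j$. An interior step is a final step, so for an exceptional round the step $l$ in \eqref{eq:recursion} lies in an earlier block. Now consider a run of regular rounds, up to and including its first contested final step. The earlier final steps of the run selected isolated vertices. The matrix is constant and the support has only shrunk, so those vertices are not in $W(x^{(k)})$. Hence $l$ again lies in an earlier block. After the first contested final step, the gaps of the final steps do not decrease. This proves the claim.

We can now apply Proposition~\ref{prop:blocks}(c) with $a=\zeta^B$. The number $R$ of complete rounds is at most $CnwB^2\log(2/\zeta)$. Each drop removes a vertex from the support, and each other step adds at most one, so $T\le2R+n$. Therefore
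\[
T\le C\,n\,w^3P^2\Big(n+\log\frac T{\varepsilon\delta}\Big).
\]
Put $L=n+\log(P/(\varepsilon\delta))$ and $T=\lceil C_1nw^3P^2L\rceil$ with $C_1\ge1$. Then $\log(T/(\varepsilon\delta))=O(L+\log C_1)$, so the last inequality fails if the constant $C_1$ is large enough.
\end{proof}

\section{FW variant for the maximum $s$-plex problem}\label{sec:5}
We return to $h_G$, and from now on $w$ is the largest size of an $s$-plex in $G$. We use
\begin{equation}\label{eq:psi}
\frac{\partial h_G}{\partial y_{ij}}=2x_ix_j+\psi'(y_{ij}),\qquad
\psi'(0)=-\beta\gamma,\quad\psi'(\tfrac12)=-\frac\beta4,\quad\psi'(1)=\beta(1+\gamma),
\end{equation}
and $\psi''\ge2\beta(\gamma-1)$ on $[0,1]$. For $\beta>2$ the following characterization is proved in \cite{source}, where the size of $\beta$ excludes half-integral solutions. When $\alpha>1$, the vertex regularizer already keeps half-integral entries out of the support.

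\begin{proposition}\label{prop:local}
Let $\alpha\in(0,2)$, $\beta>0$ and $\gamma>1$. If $y^*\in P_s(G)$ and $S$ is a maximal free set of $K(y^*)$, then $(x(S),y^*)$ is a strict local maximizer of $h_G$. If $\alpha>1$, every local maximizer has this form.
\end{proposition}
\begin{proof}
At $(x(S),y^*)$, the derivative in \eqref{eq:psi} is positive if $y^*_{ij}=1$. If $y^*_{ij}=0$, then $i$ and $j$ are not both in $S$, so it is negative. These signs persist nearby, so $h_G(x,y)<h_G(x,y^*)$ for nearby feasible $(x,y)$ with $y\ne y^*$. The multipliers at $x(S)$ vanish on $S$ and are at most $(\kappa-1)/|S|<0$ outside $S$, and $q$ is strictly convex on the face spanned by $S$. Hence $x(S)$ is a strict local minimizer of $q$, which proves the first claim.

Let $\alpha>1$, and let $(x^*,y^*)$ be a local maximizer. As $h_G$ is strictly convex in $y$, the point $y^*$ is a vertex, and Lemma~\ref{lem:half} applies. For rivals $i,j$ we then have $K_{ij}\ge\frac12>\kappa$, so $q$ is strictly concave along $e_i-e_j$. Therefore $S=\supp(x^*)$ is free. Stationarity gives $x^*=x(S)$ with $S$ maximal. If $y^*_{ij}=\frac12$, then $x_i^*x_j^*=0$, and lowering $y_{ij}$ is feasible and increases $h_G$. So $y^*$ is binary.
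\end{proof}

Say that Algorithm~\ref{alg} has \emph{settled} at iteration $k$ if there are an $s$-plex $S$ and a vector $y^*\in P_s(G)$ such that:
\begin{itemize}
\item $\supp(x^{(l)})=S$ and $y^{(l)}=y^*$ for all $l\ge k$;
\item $x^{(l)}$ converges linearly to $x(S)$;
\item $(x(S),y^*)$ is a strict local maximizer of $h_G$.
\end{itemize}

\begin{lemma}\label{lem:settle}
If $K(y^{(k)})$ is admissible and $x^{(k)}$ is terminal for it, then Algorithm~\ref{alg} has settled at iteration $k+1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:terminal}, $x^{(k+1)}$ has the same free support $S$. So $x_i^{(k+1)}x_j^{(k+1)}=0$ whenever $y^{(k)}_{ij}<1$. By \eqref{eq:psi}, the linear objective in the $y$-update is negative on these coordinates and positive on the others. Its unique maximizer is $y^*=\lfloor y^{(k)}\rfloor$, and $K(y^*)$ has the same rivals as $K(y^{(k)})$. Repeating this argument shows that $y$ stays equal to $y^*$. Now apply Lemma~\ref{lem:terminal} and Proposition~\ref{prop:local}.
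\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be any graph, $s\ge1$, $\alpha\in(0,2)$ and $\gamma>1$. Run Algorithm~\ref{alg} from a binary $y^{(0)}$ with relaxations in $[\theta_-,\theta_+]\subset(0,2)$. Assume one of the following:
\begin{itemize}
\item[i.] $\beta>2$ and $\alpha(2+\theta_-)>4$, in which case put $P=1$;
\item[ii.] $\beta>0$, $\alpha>7/4$ and $\theta_-\ge1$, in which case put $P=1+\lfloor4/(\beta(\gamma-1))\rfloor$.
\end{itemize}
Then every run either settles or has a balanced iterate. Under (R), for every $\delta\in(0,1)$, with probability at least $1-\delta$ the algorithm settles within
\[
C\,n\,w^3P^2\Big(n+\log\frac P{\varepsilon\delta}\Big)
\]
iterations, where $C$ depends only on $\alpha,\theta_-,\theta_+$.
\end{theorem}
\begin{proof}
In case i, \eqref{eq:psi} and $2x_ix_j\le\frac12$ show that a binary $y$ is never changed. So $K_k=K(y^{(0)})$ is admissible with $\nu=1$.

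In case ii, all $K_k$ are admissible with $\nu=\frac12$, by Lemma~\ref{lem:half}. We count the changes of $y$ as in \cite{source}. Each one has a nonnegative first-order term and moves some coordinate by at least $\frac12$. By strong convexity in $y$, it increases $h_G$ by at least $\beta(\gamma-1)/4$. The $x$-steps do not decrease $h_G$, and \eqref{eq:h} gives $h_G(x^{(0)},y^{(0)})\ge0$ and $h_G\le1$. So $y$ changes at most $P-1$ times.

In both cases \eqref{H} holds, and the free sets are $s$-plexes. Apply Theorems~\ref{thm:det} and~\ref{thm:poly} and Lemma~\ref{lem:settle}.
\end{proof}

For $s=1$ the parameter $\beta$ plays no role, and case i is a statement about plain AFW on the regularized clique program. It covers every $\alpha\in(1,2)$ for suitable relaxations. For $\alpha>4/3$, a uniform $u$ and $\theta_k$ uniform on $[1,1+2^{-n}]$ give a maximal clique within $O(n^2w^3)$ iterations, with probability at least $1-2^{-n}$. Case ii includes the values $\gamma=1+1/n$ and $\beta=1/(10\,\omega(G)^2)$ used in the experiments of \cite{source}, where $\omega(G)$ is the clique number. For these, $P\le1+40\,n\,\omega(G)^2$, and the bound is again polynomial in $n$.

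The weight $\alpha=1$ lies on the boundary of \eqref{H}. Here we combine Lemma~\ref{lem:one} with the following convergence result, in which $d$ denotes the search direction $\pm(e_i-x)$.

\begin{theorem}[{\cite[section~5]{source}}]\label{thm:source}
Let $\alpha=1$, $\beta>2$ and $\gamma>1$. Suppose that there are $\bar c,\rho>0$ such that, with $\bar\tau=\min\{\tau_{\max},\bar c\,\nabla_xh_G^\top d/\|d\|_2^2\}$, every $x$-step of FW$s$P has $|\tau|\ge\bar\tau$ and increases $h_G$ by at least $\rho\bar\tau\,\nabla_xh_G^\top d$. Then the iterates converge to a stationary point $(x^*,y^*)$, and $\supp(x^{(k)})=\supp(x^*)$ for all large $k$.
\end{theorem}

\begin{theorem}\label{thm:one}
Let $\alpha=1$, $\beta>2$ and $\gamma>1$, and run Algorithm~\ref{alg} from a binary $y^{(0)}$ with $1<\theta_k\le\theta_+<2$. Then every run either settles or has a balanced iterate. Under (R), the algorithm settles with probability one.
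\end{theorem}
\begin{proof}
As before, $y$ is constant, and $K$ is admissible with $\nu=1=2\kappa$. We have $\nabla_xh_G^\top d=2g$ and $c\le n\|d\|_2^2$. By \eqref{eq:step} and \eqref{eq:decrease}, Theorem~\ref{thm:source} applies with $\bar c=1/(2n)$ and $\rho=1-\theta_+/2$. Thus $g(x^{(k)})\to0$ and the support is eventually constant.

An iterate with zero gap is terminal or balanced, so suppose that all gaps are positive. Then all late steps are interior. If one of them were contested, Lemma~\ref{lem:one} would make all subsequent steps contested with nondecreasing gaps, contradicting $g\to0$. So no vertex of $W=W(x^*)$ is selected at a late step. If $W=\emptyset$, the iterates become terminal, and Lemma~\ref{lem:settle} applies. Otherwise $x^{(k)}$ is proportional to $x^*$ on $W$ for large $k$, and it is balanced because $x^*$ is stationary.

By Lemma~\ref{lem:last}, a balanced iterate forces one of the events of Lemma~\ref{lem:noise} to occur for every $\varrho>0$. There are countably many pairs $(f,k)$, so this has probability zero under (R).
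\end{proof}

\section{Conclusion}\label{sec:6}
Sufficiently strong regularization does more than remove spurious local maximizers. Together with long steps, it makes AFW amplify any imbalance among the vertices that keep the support from being a clique or an $s$-plex. Under hypothesis \eqref{H}, only exact balance can prevent convergence to a strict local maximizer, and exponentially small noise in the starting point and the step sizes gives a polynomial iteration bound on every graph.

Several cases remain open. We have no rate for $\alpha=1$, and no result for $\alpha<1$ or for short steps based on a global Lipschitz constant. We also do not know whether a random starting point alone suffices when the line search is exact. Finally, the exponents in \eqref{eq:bound} come from crude union bounds and can probably be lowered.

\end{document}
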